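# Zero-Inefficiency Stochastic Frontier Models with Unknown Inefficiency Distribution: A Rank-One Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the zero-inefficiency stochastic frontier model in which the probability of full efficiency is an unknown function of covariates. Tran and Tsionas (2016) obtain $\sqrt n$-normal estimates under half-normal inefficiency, a twice differentiable probability function of a scalar covariate, and undersmoothing. We remove these requirements. For a linear frontier with normal noise and a compact parameter set, we allow any atomless inefficiency distribution that does not depend on the covariates, and any measurable probability function with values in $(0,1)$. Our estimator of the frontier coefficients and noise variance is $\sqrt n$-normal except in two cases: the probability is constant, or inefficiency is exponential and its odds are linear in the inputs. If the probability is bounded away from zero and one, the estimator attains the efficiency bound of the model in which the probability may depend on all covariates. In that model, no estimator is locally uniformly $\sqrt n$-consistent in the two excluded cases. One variant covers constant probability under half-normality. Another allows unknown symmetric noise, provided that its characteristic function is nonzero on a dense set and inefficiency is asymmetric.

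**Keywords:** Zero-inefficiency, Varying proportion, Nonparametric inefficiency, Rank restriction, Semiparametric efficiency.

## 1. Introduction

The stochastic frontier model of Aigner et al. (1977) separates noise from inefficiency by giving each a parametric distribution. Kumbhakar et al. (2013) and Rho and Schmidt (2015) added a positive probability $\pi$ that a firm is fully efficient. Building on Huang and Yao (2012), Tran and Tsionas (2016, TT hereafter) let $\pi$ be an unknown function. Their Theorem 1 states that a backfitting estimator of the finite-dimensional parameters is $\sqrt n$-normal. It requires a correctly specified inefficiency distribution, a twice continuously differentiable $\pi$, a scalar covariate with a density, and a bandwidth with $nh^4\to0$. Xiang and Yao (2020) handle several covariates in related mixtures through a single index, again with parametric components.

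Without a parametric inefficiency distribution, the known rates are much slower. Kneip et al. (2015) obtain logarithmic rates for a frontier observed with normal noise of unknown variance. Carpentier et al. (2021) find the minimax rate $(\log n)^{-3/2}$ for a location when half of the observations receive arbitrary one-sided shifts, even if the noise variance is known. For mixtures whose weights vary with a covariate, Henry et al. (2014) show that nonparametric components are only partially identified. Jochmans et al. (2017) achieve point identification through tail restrictions, but their estimators converge more slowly than $\sqrt n$, and their limit theory excludes the normal location model. Deb et al. (2022) allow varying weights and one nonparametric component, taking the other as known.

In this paper we show that variation in $\pi$ can replace the parametric assumption on inefficiency with no loss in rate. With normal noise, we estimate the frontier, including its level, and the noise variance at rate $\sqrt n$. The inefficiency distribution may be any atomless law. The function $\pi$ takes values in $(0,1)$ and needs no smoothness, and the covariates may have any fixed dimension. We exclude only constant $\pi$, and exponential inefficiency combined with odds that are linear in the inputs. For $\pi$ bounded away from zero and one and otherwise unrestricted, we prove that the estimator is efficient and that both exclusions are necessary. We know of no earlier $\sqrt n$ result for this model without a parametric inefficiency distribution.

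The method rests on the fact that a certain cross-moment operator has rank one at the true parameter and at no other. Several of its ingredients are borrowed. The low-rank structure of mixtures appears in Henry et al. (2014) and Kasahara and Shimotsu (2014). Our first-step criterion is of the type used by Robin and Smith (2000) to test rank, written with kernel matrices as in Gretton et al. (2005). The regularized weighting is that of Carrasco and Florens (2000).

Section 2 sets out the model, and Section 3 constructs the estimator. Section 4 contains the main theorems. Section 5 treats half-normal inefficiency and unknown symmetric noise. Section 6 concludes, and Appendix A gives the proofs.

## 2. The Model

Let $x_i$ be a $d\times1$ vector of inputs, which may include a constant. Let $w_i\in\mathbb R^q$ collect $x_i$ and any further covariates $z_i$. Output satisfies

$$y_i=x_i'\beta+\varepsilon_i,\qquad \varepsilon_i=v_i-U_i,\qquad U_i=\begin{cases}0&\text{with probability }\pi(w_i),\\ u_i&\text{with probability }p(w_i)=1-\pi(w_i).\end{cases}\tag{1}$$

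Given $w_i$, the noise $v_i$, the variable $u_i$ and the regime are independent. The laws of $v_i$ and $u_i$ do not depend on $w_i$. We take $v_i\sim N(0,\sigma^2)$, with density $\phi_\sigma$, and $u_i\sim G$, an unknown distribution on $(0,\infty)$. The parameter of interest is $\theta=(\beta',\sigma^2)'$, with true value $\theta_0$. TT study the case in which $G$ is half-normal and $\pi$ is a smooth function of a scalar $z_i$. A cost frontier is handled by changing the sign of $y_i$.

With $g(e)=\int\phi_\sigma(e+u)\,dG(u)$, the conditional density of the composed error is

$$f(e\mid w)=\phi_\sigma(e)+p(w)\{g(e)-\phi_\sigma(e)\}.\tag{2}$$

**Identification Issues:**

By (2), the conditional densities lie on a line that passes through $\phi_\sigma$. If $\pi$ is constant, the data reveal one point of this line, and recovering $\phi_\sigma$ is a deconvolution problem. If $\pi$ takes at least two values, the data reveal the whole line. For atomless $G$ the line contains exactly one normal density, and locating it is a finite-dimensional problem.

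There is one further obstruction. If $G$ is exponential and the odds $p(w)/\pi(w)$ equal $x'c$, then moving $\beta$ in the direction $c$ can be offset to first order by changing $\pi$ and $G$. Lemma A.3 shows that there are no other obstructions.

## 3. Estimation

### 3.1 Rank-One Moment Procedure

Let $H_1$ be the space of complex functions $\xi$ on $\mathbb R^q$ that satisfy $\xi(-s)=\overline{\xi(s)}$ and are square integrable under the standard normal law. With inner product $\int\xi\bar\eta\,dN(0,I)$, this is a real Hilbert space. Define $H_2$ in the same way on $\mathbb R$. Let $H=H_1\otimes H_2$ carry the Hilbert–Schmidt norm.

Put $e_\sigma(t)=\exp(-\sigma^2t^2/2)$, and define $a(w)\in H_1$ and $b_\theta\in H_2$ by

$$a(w)(s)=e^{is'w},\qquad b_\theta(t)=e^{it(y-x'\beta)}-e_\sigma(t).$$

Let $M(\theta)=E\{a(w)\otimes b_\theta\}$, with sample mean $\hat M(\theta)$. Writing $\chi(t)=Ee^{-itu}$, we obtain from (2)

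$$E(b_{\theta_0}\mid w)=p(w)\delta,\qquad M(\theta_0)=\gamma\otimes\delta,\tag{3}$$

where $\gamma=E\{p(w)a(w)\}$ and $\delta=e_{\sigma_0}(\chi-1)$. Both factors are nonzero, so $M(\theta_0)$ has rank one.

For nonzero $\xi$, let $Q_\xi$ be the projection onto the orthogonal complement of $\xi$. A dot denotes the derivative in $\theta$, viewed as a linear map, and a star denotes an adjoint. The estimator is computed as follows.

**Step 1:** Choose $\tilde\theta$ to minimize, over the parameter set $\Theta$, the distance from $\hat M(\theta)$ to the set of tensors of rank at most one. Let $\tilde\gamma\otimes\tilde\delta$ be a closest such tensor to $\hat M(\tilde\theta)$.

**Step 2:** With $\hat Q=Q_{\tilde\gamma}\otimes Q_{\tilde\delta}$, form

$$\hat\psi_i=\hat Q\{a(w_i)\otimes b_{\tilde\theta,i}\},\quad \bar\psi=\frac1n\sum_i\hat\psi_i,\quad \hat D=-\hat Q\,\dot{\hat M}(\tilde\theta),\quad \hat\Omega=\frac1n\sum_i\langle\hat\psi_i,\cdot\rangle\hat\psi_i .$$

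**Step 3:** For a ridge parameter $\tau>0$, set $\hat R=(\hat\Omega+\tau)^{-1}$ and

$$\hat J=\hat D^*\hat R\hat D,\qquad \hat\theta=\tilde\theta+\hat J^{-1}\hat D^*\hat R\bar\psi .\tag{4}$$

**Remark:** First, the procedure needs only $n\times n$ matrices. Let $K$ and $L_\theta$ be the Gram matrices of the $a(w_i)$ and the $b_{\theta,i}$. Both have closed forms; for example, $K_{ij}=\exp(-|w_i-w_j|^2/2)$. The squared criterion in Step 1 is the sum of all eigenvalues of $n^{-2}KL_\theta$ except the largest. The Woodbury identity likewise reduces Step 3 to an $n\times n$ system.

Second, neither $\pi$ nor $G$ is estimated. They enter the mean of the moment only through $\gamma$ and $\delta$, whose directions are estimable at rate $\sqrt n$. The resulting bias, $Q_{\tilde\gamma}\gamma\otimes Q_{\tilde\delta}\delta$, is a product of two errors and has order $1/n$. This is why smoothness and dimension play no role in the rate.

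### 3.2 Estimation of Inefficiency

Mean inefficiency $\mu=E(U)$ is estimated by $\hat\mu=\bar x'\hat\beta-\bar y$. For individual firms, Tweedie's formula (see Efron (2011)) gives

$$E(U\mid\varepsilon,w)=-\varepsilon-\sigma^2\,\partial_\varepsilon\log f(\varepsilon\mid w).$$

Given $\theta$, this score depends only on the conditional density of the residual. It does not require $\pi$ and $G$ to be separated.

## 4. Asymptotic Properties

Let $P$ be the law of one observation and $Q=Q_\gamma\otimes Q_\delta$. Define

$$\psi=Q\{a(w)\otimes b_{\theta_0}\},\qquad D=-Q\dot M(\theta_0),\qquad \Omega=E\{\langle\psi,\cdot\rangle\psi\}.$$

The score for $\theta$ when $\pi$ and $G$ are known is

$$S=E\left\{\left(\frac{x'v}{\sigma_0^2},\ \frac{v^2-\sigma_0^2}{2\sigma_0^4}\right)'\ \middle|\ w,y\right\}.$$

Let $\mathcal V$ be the closure in $L^2(P)$ of $\{\langle\psi,\xi\rangle:\xi\in H\}$. Let $S_{\mathcal V}$ be the coordinatewise projection of $S$ onto $\mathcal V$, and put $J=E(S_{\mathcal V}S_{\mathcal V}')$. We use the following assumptions.

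**Assumption 1:** The observations $(y_i,w_i)$ are i.i.d. from (1), $E|x|^2<\infty$, and $E(xx')$ is positive definite. The true parameter is interior to a compact set $\Theta$.

**Assumption 2:** The noise is $N(0,\sigma_0^2)$, and $\Theta\subset\mathbb R^d\times(0,\infty)$.

**Assumption 3:** $G$ has no atoms. The function $\pi$ is measurable, and $0<\pi(w)<1$ almost surely.

**Assumption 4:** (a) $\pi(w)$ is not almost surely constant. (b) If $G$ is exponential, there is no $c\in\mathbb R^d$ with $p(w)/\pi(w)=x'c$ almost surely.

The covariates may be discrete, continuous or mixed, and $G$ need not have a density or any moment.

**Theorem 1:** *Let Assumptions 1–4 hold, and let $\tau\to0$ with $n\tau^3\to\infty$. Then $J$ is positive definite, $\hat J\xrightarrow{p}J$, and*

$$\sqrt n(\hat\theta-\theta_0)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^nS_{\mathcal V,i}+o_p(1)\xrightarrow{D}N(0,J^{-1}).$$

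*If also $Eu^2<\infty$, then $\sqrt n(\hat\mu-\mu)$ is asymptotically normal with mean zero and variance $\mathrm{Var}\{(Ex',0)J^{-1}S_{\mathcal V}-\varepsilon\}$.*

The next theorem concerns the model in which $G$, the law of $w$, and $\pi$ as a function of $w$ are all unknown. It shows that neither the variance nor Assumption 4 can be improved.

**Theorem 2:** *Let Assumptions 1–3 hold, with $\pi$ bounded away from zero and one. Then $S_{\mathcal V}$ is the efficient score for $\theta$, and $J$ is nonsingular if and only if Assumption 4 holds.*

*(a) If Assumption 4 holds, the estimator of Theorem 1 is regular and semiparametrically efficient.*

*(b) If Assumption 4 fails, there is a unit vector $h$ with the following property. For every $C_0>0$ there is a submodel $\{P_r\}$, differentiable in quadratic mean, with $P_0=P$ and parameter $\theta_0+rh$, such that every estimator sequence $\check\theta_n$ satisfies*

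$$\liminf_{n\to\infty}\ \max_{r\in\{0,\,2C_0/\sqrt n\}}P_r^n\left\{\sqrt n\,|h'(\check\theta_n-\theta_0-rh)|\ge C_0\right\}\ge\frac13 .$$

*If $\pi$ is constant, $h$ may be the direction of $\sigma^2$, or that of the intercept when there is one.*

The proofs are in Appendix A. A single choice such as $\tau=n^{-1/4}$ works for every $\pi$, $G$ and $q$.

Theorem 1 also covers a case that TT's theorem omits. They require the information matrix conditional on $z$ to be positive definite. This fails when $x$ contains both a constant and $z$, because the two corresponding scores are then proportional given $z$.

If $\pi$ is known not to depend on some inputs, Theorem 1 remains valid. The efficiency bound of that smaller model may be lower, and we do not claim to attain it.

## 5. Other Distributional Specifications

Suppose first that $G$ is known to be half-normal with scale $\sigma_u$, as in TT. Put $\vartheta=(\theta',\sigma_u)'$. Then $\delta_\vartheta=e_\sigma(\chi_{\sigma_u}-1)$ is a known function of $\vartheta$, and we use

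$$\psi_\vartheta=a(w)\otimes Q_{\delta_\vartheta}b_\theta .$$

This moment has mean zero for every $\pi$. It is an instance of the fully orthogonal moments of Bonhomme (2012) and Bonhomme et al. (2026).

In Step 1, let $\tilde\vartheta$ minimize $\|n^{-1}\sum_i\psi_{\vartheta,i}\|$. In Step 2, take $\hat\psi_i=\psi_{\tilde\vartheta,i}$ and $\hat D=-n^{-1}\sum_i\dot\psi_{\tilde\vartheta,i}$. Step 3 is unchanged. Define $J_{HN}$ as $J$ was defined, using $\psi_{\vartheta_0}$ and the score for $\vartheta$.

**Theorem 3:** *Let Assumptions 1–3 hold with $G$ half-normal and with $\vartheta_0$ interior to a compact parameter set in $\mathbb R^d\times(0,\infty)^2$. Let $\tau\to0$ with $n\tau^3\to\infty$. Then, whether or not $\pi$ is constant, $J_{HN}$ is positive definite and*

$$\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{D}N(0,J_{HN}^{-1}).$$

*If $\pi$ is bounded away from zero and one, $\hat\vartheta$ is efficient in the half-normal model with $\pi(w)$ unrestricted.*

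By the delta method, this gives $\sqrt n$-normal estimates of all of TT's finite-dimensional parameters, with no smoothness condition on $\pi$.

Now return to unknown $G$, and drop normality of the noise as well. Symmetry is a familiar identifying restriction in mixtures (Bordes et al. (2006)), and here it preserves the rank-one structure. Take $\theta=\beta$ and $b_\beta(t)=i\sin\{t(y-x'\beta)\}$. If $v$ is symmetric about zero with characteristic function $\varphi$, then (3) holds with $\delta=i\varphi\,\mathrm{Im}\chi$. Run Steps 1–3 with $\hat R$ replaced by the identity, and define $\psi$, $D$ and $\Omega$ as before.

**Theorem 4:** *Let Assumptions 1, 3 and 4 hold. Suppose that $v$ is symmetric about zero, that $\varphi$ is nonzero on a dense set, and that $G$ is not symmetric about any point. Then $D^*D$ is positive definite and*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{D}N\{0,\ (D^*D)^{-1}D^*\Omega D\,(D^*D)^{-1}\}.$$

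*Substituting $\hat D$ and $\hat\Omega$ gives a consistent variance estimator.*

The conditions allow normal, Laplace, Student and Cauchy noise. Any $G$ with unbounded support is asymmetric. We make no efficiency claim in this case.

## 6. Concluding Remarks

When the share of fully efficient firms varies with observed covariates, the frontier and the noise variance can be estimated at the parametric rate without a parametric inefficiency distribution. The one exception is exponential inefficiency with linear odds. The share needs no smoothness and no preliminary estimate.

The results have limits. They are asymptotic at a fixed distribution, and precision should be expected to deteriorate as $\pi$ approaches a constant. We report no simulations. We do not estimate $\pi$ itself, so TT's second theorem is not extended. Finally, the rank-one structure requires that $G$ not depend on the covariates. Several classes of inefficient firms would lead to restrictions of higher rank, which we leave for future work.

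## References

- Aigner, D., Lovell, C.A.K., & Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. *Journal of Econometrics*, 6, 21–37.
- Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337–1385.
- Bonhomme, S., Jochmans, K., & Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
- Bordes, L., Delmas, C., & Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model where one component is known. *Scandinavian Journal of Statistics*, 33, 733–752.
- Carpentier, A., Delattre, S., Roquain, E., & Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics*, 49, 272–294.
- Carrasco, M., & Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16, 797–834.
- Deb, N., Saha, S., Guntuboyina, A., & Sen, B. (2022). Two-component mixture model in the presence of covariates. *Journal of the American Statistical Association*, 117, 1820–1834.
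- Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 1602–1614.
- Gretton, A., Bousquet, O., Smola, A., & Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *Algorithmic Learning Theory*, 63–77.
- Henry, M., Kitamura, Y., & Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5, 123–144.
- Huang, M., & Yao, W. (2012). Mixture of regression models with varying mixing proportions: A semiparametric approach. *Journal of the American Statistical Association*, 107, 711–724.
- Jochmans, K., Henry, M., & Salanié, B. (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory*, 33, 610–635.
- Kasahara, H., & Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society B*, 76, 97–111.
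- Kneip, A., Simar, L., & Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, 184, 379–393.
- Kumbhakar, S.C., Parmeter, C.F., & Tsionas, E.G. (2013). A zero inefficiency stochastic frontier model. *Journal of Econometrics*, 172, 66–76.
- Rho, S., & Schmidt, P. (2015). Are all firms inefficient? *Journal of Productivity Analysis*, 43, 327–349.
- Robin, J.-M., & Smith, R.J. (2000). Tests of rank. *Econometric Theory*, 16, 151–175.
- Tran, K.C., & Tsionas, M.G. (2016). Zero-inefficiency stochastic frontier models with varying mixing proportion: A semiparametric approach. *European Journal of Operational Research*, 249, 1113–1123.
- van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Xiang, S., & Yao, W. (2020). Semiparametric mixtures of regressions with single-index for model based clustering. *Advances in Data Analysis and Classification*, 14, 261–292.

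## Appendix A: Proofs of the Theorems

Write $\mathbb P_n$ for the sample mean, $m_\theta(w)=E(b_\theta\mid w)$, and $\omega=\pi/p$. The letter $C$ denotes constants. The points $w_1,w_2$ range over a set of probability one, and subscripts $1,2$ indicate evaluation at these points. Identities in $H_2$ between continuous functions hold for every $t$.

We repeatedly use uniqueness of Fourier transforms in the following form:

(F) If $A(w)$ is real and integrable and $E\{A(w)a(w)\}=0$, then $A(w)=0$ almost surely.

We also use two standard results from van der Vaart (1998, Chapter 25). First, differentiability in quadratic mean is inherited when only a function of the data is observed, and the new score is the conditional expectation of the old one. Second, suppose the efficient score $S_{\rm eff}$ has nonsingular covariance $I_{\rm eff}$. Then an asymptotically linear estimator with influence function $I_{\rm eff}^{-1}S_{\rm eff}$ is regular and attains the convolution bound.

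**Lemma A.1:** *Let $\nu,\tilde\nu$ be finite signed measures of total mass one whose supports are bounded above. If $\nu*N(0,\sigma^2)=\tilde\nu*N(0,\tilde\sigma^2)$, then $\sigma^2=\tilde\sigma^2$ and $\nu=\tilde\nu$.*

*Proof.* Suppose $\tilde\sigma^2>\sigma^2$. Taking Fourier transforms gives $\nu=\tilde\nu*N(0,\tilde\sigma^2-\sigma^2)$. So $\nu$ has a real-analytic density that vanishes on a half-line. Hence $\nu=0$, a contradiction. The reverse inequality is excluded in the same way, and the Gaussian factors then cancel. $\square$

**Lemma A.2:** *Under Assumptions 1–3 and 4(a), $M(\theta)$ has rank at most one only if $\theta=\theta_0$.*

*Proof.* Suppose $M(\theta)=\xi\otimes\eta$. Apply (F) to $\langle m_\theta(w),\eta_j\rangle$ for a countable basis $\{\eta_j\}$ of $\eta^\perp$. This shows that $m_\theta(w)\in\mathrm{span}(\eta)$ almost surely.

Put $\ell(w)=x'(\beta_0-\beta)$, and let $\nu_w$ be the conditional law of $\ell(w)-U$. Its support is bounded above, and its only atom is at $\ell(w)$, with mass $\pi(w)$. The function $m_\theta(w)$ is the Fourier transform of $\nu_w*N(0,\sigma_0^2)-N(0,\sigma^2)$.

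Given $w_1$, choose $w_2$ with $\pi_2\ne\pi_1$. There is a real pair $(c_1,c_2)\neq0$ with $c_1m_\theta(w_1)+c_2m_\theta(w_2)=0$. If $c_1+c_2=0$, then $\nu_{w_1}=\nu_{w_2}$, which contradicts $\pi_1\neq\pi_2$. So we may normalize $c_1+c_2=1$. By Lemma A.1, $\sigma^2=\sigma_0^2$ and $c_1\nu_{w_1}+c_2\nu_{w_2}$ is the unit mass at zero.

The atomless parts must therefore cancel:

$$c_1p_1\,\mathrm{Law}(\ell_1-u)+c_2p_2\,\mathrm{Law}(\ell_2-u)=0.$$

Total masses give $c_1p_1=-c_2p_2\ne0$, and hence $\ell_1=\ell_2$. The only atom of the combination is then at $\ell_1$, so $\ell_1=0$. Thus $x'(\beta_0-\beta)=0$ almost surely, and $\beta=\beta_0$. $\square$

**Lemma A.3:** *Under Assumptions 1–3, $D$ is injective if and only if Assumption 4 holds.*

*Proof.* Let $h=(h_\beta',k)'$ and $\ell(w)=x'h_\beta$. The derivative of $m_\theta(w)$ at $\theta_0$ in the direction $h$ is

$$\dot m(w)=e_{\sigma_0}(t)\left[-it\,\ell\,p\,\{\omega+\chi(t)\}+kt^2/2\right].$$

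Now $Dh=0$ if and only if $E\{a(w)\langle\dot m(w),\eta\rangle\}\in\mathrm{span}(\gamma)$ for every $\eta\perp\delta$. By (F), this says that $\langle\dot m(w),\eta\rangle$ is almost surely a constant multiple of $p(w)$. Using a countable basis of $\delta^\perp$, we conclude that

$$Dh=0\iff Q_\delta\dot m(w)/p(w)\ \text{ is almost surely constant.}\tag{A.1}$$

Suppose Assumption 4 holds and $Dh=0$. For each pair $w_1,w_2$ there is a real $\kappa$ such that, for all $t$,

$$\frac{kt^2}{2}\left(\frac1{p_1}-\frac1{p_2}\right)-it(\ell_1\omega_1-\ell_2\omega_2)-it(\ell_1-\ell_2)\chi(t)=\kappa\{\chi(t)-1\}.\tag{A.2}$$

Choose $p_1\ne p_2$, divide by $t^2$ and let $t\to\infty$. This gives $k=0$.

Next, for any pair, divide (A.2) by $t$ and average over $[1,t_0]$. Since $u>0$, dominated convergence gives $t_0^{-1}\int_1^{t_0}\chi\to0$ as $t_0\to\infty$. Hence $\ell_1\omega_1=\ell_2\omega_2$. So $x'h_\beta=c_0\,p/\pi$ almost surely for a constant $c_0$.

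If $c_0\ne0$, the odds are linear in $x$, and a pair with $p_1\neq p_2$ has $\ell_1\ne\ell_2$. For that pair, (A.2) becomes

$$\chi(t)\{\kappa+it(\ell_1-\ell_2)\}=\kappa .$$

Here $\kappa\ne0$, because $\chi$ does not vanish near zero. Thus $\chi(t)=1/(1+i\lambda t)$ for some real $\lambda\neq0$. Since $u>0$, we have $\lambda>0$ and $G$ is exponential. This contradicts Assumption 4(b). Hence $c_0=0$ and $h=0$.

Conversely, suppose $\pi$ is constant. Then $\dot m/p$ is constant in the direction of $\sigma^2$, and also in that of an intercept. Suppose instead that $G$ is exponential with mean $\lambda$ and $p/\pi=x'c$. Take $h=(c',0)'$. Since $\ell\omega=1$ and $it\chi=(1-\chi)/\lambda$,

$$\dot m/p=-it\,e_{\sigma_0}+(\ell/\lambda)\delta .$$

In each case (A.1) gives $Dh=0$. $\square$

**Lemma A.4:** *Under Assumptions 1–4, the quantities $|\tilde\theta-\theta_0|$, $\|\hat D-D\|$ and $\|\hat\Omega-\Omega\|$ are $O_p(n^{-1/2})$, and*

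$$\bar\psi=\mathbb P_n\psi-D(\tilde\theta-\theta_0)+O_p(n^{-1}).\tag{A.3}$$

*Proof.* We have $\|a\|=1$ and $\|b_\theta\|\le2$. The first and second derivatives of $b_\theta$ have norms at most $C(1+|x|)$ and $C(1+|x|^2)$. Compactness and the law of large numbers therefore give $\sup_\Theta\|\hat M-M\|\xrightarrow{p}0$.

The distance to the tensors of rank at most one is a 1-Lipschitz function. By Lemma A.2, its value at $M(\theta)$ vanishes only at $\theta_0$. Hence $\Delta=\tilde\theta-\theta_0\xrightarrow{p}0$.

Put $M_0=\gamma\otimes\delta$, $Z_n=\hat M(\theta_0)-M_0$ and $E_n=\hat M(\tilde\theta)-M_0$. Second moments give $\|Z_n\|=O_p(n^{-1/2})$, and the same rate for $\dot{\hat M}(\theta_0)-\dot M(\theta_0)$. By Taylor expansion,

$$E_n=Z_n+\dot M(\theta_0)\Delta+O_p(n^{-1/2}|\Delta|+|\Delta|^2).$$

Since $\tilde\gamma\otimes\tilde\delta$ is a best approximation, $\|\tilde\gamma\otimes\tilde\delta-M_0\|\le2\|E_n\|$. Applying $Q_{\tilde\gamma}$ to the first factor gives $\|Q_{\tilde\gamma}\gamma\|\,\|\delta\|\le2\|E_n\|$. In operator norm, $\|Q_{\tilde\gamma}-Q_\gamma\|=\|Q_{\tilde\gamma}\gamma\|/\|\gamma\|$. The same statements hold for the second factor. Consequently

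$$\|\hat Q-Q\|\le C\|E_n\|,\qquad \|\hat QM_0\|\le C\|E_n\|^2 .$$

As $QZ_n=\mathbb P_n\psi$, it follows that

$$\bar\psi=\hat Q(M_0+E_n)=\mathbb P_n\psi-D\Delta+O_p(n^{-1}+|\Delta|^2).\tag{A.4}$$

On the other hand, $\hat Q$ annihilates $\tilde\gamma\otimes\tilde\delta$. The minimizing property in Step 1 then gives

$$\|\bar\psi\|\le\|\hat M(\tilde\theta)-\tilde\gamma\otimes\tilde\delta\|\le\|Z_n\|.$$

So $\|D\Delta\|=O_p(n^{-1/2}+|\Delta|^2)$. By Lemma A.3 and consistency, $|\Delta|=O_p(n^{-1/2})$. Now (A.3) follows from (A.4).

It also follows that $\|\hat Q-Q\|=O_p(n^{-1/2})$. With the derivative bounds, this gives the rate for $\hat D$. Finally, $\psi_i$ and $\hat\psi_i$ are bounded, and

$$\|\hat\psi_i-\psi_i\|\le C\{\|\hat Q-Q\|+(1+|x_i|)|\Delta|\}.$$

The sample covariance operator of the $\psi_i$ is within $O_p(n^{-1/2})$ of $\Omega$ in Hilbert–Schmidt norm. This gives the rate for $\hat\Omega$. $\square$

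**Proof of Theorem 1:** Define $T:H\to L^2(P)$ by $T\xi=\langle\psi,\xi\rangle$. Then $\Omega=T^*T$, and $\mathcal V$ is the closure of the range of $T$. Every element of $\mathcal V$ has mean zero.

Vary $\theta$ while holding $\pi$, $G$ and the law of $w$ fixed. In (3) this changes $\delta$ but not $\gamma$. Hence $E_\theta\,Q\{a(w)\otimes b_\theta\}=0$ for every $\theta$. This submodel is differentiable in quadratic mean with score $S$, and the integrand is bounded and smooth in $\theta$. Differentiating at $\theta_0$ gives

$$Dh=E(\psi\,h'S)=T^*(h'S).\tag{A.5}$$

Thus $Dh=0$ if and only if $h'S_{\mathcal V}=0$. By Lemma A.3, $J$ is nonsingular exactly when Assumption 4 holds.

Put $R=(\Omega+\tau)^{-1}$. By (A.5) and the spectral theorem, $\|RD\|\le C\tau^{-1/2}$, and coordinatewise

$$S_\tau:=D^*R\psi=TT^*(TT^*+\tau)^{-1}S\to S_{\mathcal V}\quad\text{in }L^2(P).$$

Therefore $J_\tau:=D^*RD=E(S_\tau S')\to J$. Since $S_\tau-S_{\mathcal V}$ is a fixed function with mean zero for each $n$, Chebyshev's inequality gives $\sqrt n\,\mathbb P_n(S_\tau-S_{\mathcal V})=o_p(1)$.

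Next, $\|\hat R\|\le\tau^{-1}$, so Lemma A.4 yields

$$\hat R\hat D-RD=\hat R(\hat D-D)+\hat R(\Omega-\hat\Omega)RD=O_p(n^{-1/2}\tau^{-3/2})=o_p(1).$$

It follows that

$$\hat J-J_\tau=(\hat R\hat D-RD)^*\hat D+(RD)^*(\hat D-D)=o_p(1),$$

so $\hat J\xrightarrow{p}J$. Using $\|\bar\psi\|=O_p(n^{-1/2})$ and (A.3),

$$\begin{aligned}\hat D^*\hat R\bar\psi&=\mathbb P_nS_\tau-J_\tau(\tilde\theta-\theta_0)+O_p(n^{-1}\tau^{-1/2})+o_p(n^{-1/2})\\&=\mathbb P_nS_{\mathcal V}-J(\tilde\theta-\theta_0)+o_p(n^{-1/2}).\end{aligned}$$

Substituting this in (4) gives the stated expansion, and the central limit theorem gives normality. The last claim follows from $\hat\mu-\mu=\bar x'(\hat\beta-\beta_0)-(\bar\varepsilon+\mu)$. $\square$

**Proof of Theorem 2:** Write $\phi=\phi_{\sigma_0}$, and let $P_w$ be the law of $w$. Consider the submodels

$$\theta_0+rh,\qquad (1+r\rho)\,dP_w,\qquad p+r\alpha,\qquad (1+r\zeta)\,dG,$$

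where $\rho(w)$, $\alpha(w)$ and $\zeta(u)$ are bounded and $E\rho=E\zeta=0$. For small $r$ they satisfy Assumptions 1–3. They are differentiable in quadratic mean when $u$ and the regime are observed, and hence also for the actual data. The score is $h'S$ plus the nuisance score

$$\rho(w)+\alpha(w)\frac{g(\varepsilon)-\phi(\varepsilon)}{f(\varepsilon\mid w)}+\frac{p(w)}{f(\varepsilon\mid w)}\int\phi(\varepsilon+u)\zeta(u)\,dG(u).\tag{A.6}$$

We show that $\mathcal V$ is the orthogonal complement of the constants and the linear space of scores (A.6).

Put $\bar f=\phi+g$. Because $\pi$ is bounded away from zero and one, $f/\bar f$ is bounded above and away from zero. So $L^2(P)$ and $L^2(P_w)\otimes L^2(\bar f)$ coincide, with equivalent norms. A function $\Lambda(w,e)$ in this space is orthogonal to the constants and to the first two terms of (A.6) if and only if

$$\int\Lambda(w,e)\phi(e)\,de=\int\Lambda(w,e)g(e)\,de=0\quad\text{almost surely.}\tag{A.7}$$

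Assume (A.7), and set

$$\bar\Lambda(e)=\int p(w)\Lambda(w,e)\,dP_w,\qquad F(u)=\int\bar\Lambda(e)\phi(e+u)\,de .$$

Orthogonality to the third term means that $\int F\zeta\,dG=0$ for all $\zeta$. By (A.7), $\int F\,dG=0$. So this orthogonality is equivalent to $F=0$, $G$-almost everywhere. Now

$$F(u)=e^{-u^2/(2\sigma_0^2)}\int\bar\Lambda(e)\,e^{-eu/\sigma_0^2}\phi(e)\,de$$

extends to an entire function, since $\bar\Lambda\in L^2(\phi)$. If it vanishes almost everywhere under the atomless $G$, it has uncountably many zeros and vanishes identically. Taking $u$ imaginary then gives $\bar\Lambda=0$. Conversely, $\bar\Lambda=0$ implies $F=0$.

The orthogonal complement is therefore $\mathcal A\otimes\mathcal B$, where

$$\mathcal A=\{A\in L^2(P_w):E(Ap)=0\},\qquad \mathcal B=\Big\{B\in L^2(\bar f):\int B\phi=\int Bg=0\Big\}.$$

The functions $\langle a(\cdot),\xi\rangle$ with $\xi\perp\gamma$ belong to $\mathcal A$. If $A\in\mathcal A$ is orthogonal to all of them, then $E(Aa)=c\gamma$ for some $c$. By (F), $A=cp$, so $A=0$. These functions are thus dense in $\mathcal A$.

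Similarly, view $b_{\theta_0}$ as a function of $e$. The functions $\langle b_{\theta_0},\eta\rangle$ with $\eta\perp\delta$ belong to $\mathcal B$. If $B\in\mathcal B$ is orthogonal to all of them, then $\int b_{\theta_0}B\bar f=c\delta$. Since $\int B\bar f=0$, Fourier uniqueness gives $B\bar f=c(g-\phi)$. Hence

$$\int B^2\bar f=c\int B(g-\phi)=0,$$

and these functions are dense in $\mathcal B$.

Products of the two families span a dense subspace of $\mathcal V$. So $\mathcal V=\mathcal A\otimes\mathcal B$, and $S_{\mathcal V}$ is the efficient score. The criterion for nonsingularity follows from (A.5) and Lemma A.3, which need only Assumptions 1–3. Part (a) now follows from Theorem 1.

For (b), take a unit vector $h$ with $Dh=0$, as in Lemma A.3. Then $h'S$ has mean zero and is orthogonal to $\mathcal V$. It therefore lies in the closure of the scores (A.6). So we can choose a submodel with direction $h$ whose total score has norm at most $1/(3C_0)$.

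At $r_n=2C_0/\sqrt n$, the $L^2$ distance between the square roots of the densities of $P_{r_n}$ and $P_0$ is at most $\{1+o(1)\}/(3\sqrt n)$. Hence the total variation distance between $P_{r_n}^n$ and $P_0^n$ is at most $1/3+o(1)$. The events

$$\{\sqrt n\,|h'(\check\theta_n-\theta_0-rh)|<C_0\},\qquad r=0,\ r_n,$$

are disjoint. The two error probabilities therefore sum to at least $2/3-o(1)$. $\square$

**Proof of Theorem 3:** Suppose $E\psi_\vartheta=0$. By (F), $m_\theta(w)=c(w)\delta_\vartheta$ almost surely for a real function $c$. With $\nu_w$ as in Lemma A.2, this says that

$$\nu_w*N(0,\sigma_0^2)=\tilde\nu_w*N(0,\sigma^2),$$

where $\tilde\nu_w$ puts weight $1-c(w)$ at zero and weight $c(w)$ on the negative half-normal law with scale $\sigma_u$. Lemma A.1 gives $\sigma^2=\sigma_0^2$ and $\nu_w=\tilde\nu_w$. The atoms give $\beta=\beta_0$ and $c=p$. The atomless parts then identify $\sigma_u$. So $\vartheta=\vartheta_0$.

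Next let $D=-E\dot\psi_{\vartheta_0}$, and suppose $Dh=0$ for $h=(h_\beta',k,l)'$. Differentiating $Q_{\delta_\vartheta}\delta_\vartheta=0$ and using (F), we get $Q_\delta\{\dot m(w)-p(w)\dot\delta\}=0$ almost surely. Here $\dot\delta$ is the derivative of $\delta_\vartheta$ in the direction $h$. Dividing by $p\,e_{\sigma_0}$ gives

$$(kt^2/2-it\,x'h_\beta)\{\omega+\chi(t)\}-l\,\partial_{\sigma_u}\chi(t)=\kappa(w)\{\chi(t)-1\}.$$

By the Riemann–Lebesgue lemma, $\chi$ and $\partial_{\sigma_u}\chi$ tend to zero as $t\to\infty$. Comparing orders of growth gives in turn $k=0$, $x'h_\beta=0$ and $\kappa(w)=0$, and then $l=0$. Thus $D$ is injective.

The function $\delta_\vartheta$ is smooth in $\vartheta$ and never zero. So $\psi_\vartheta$ obeys the bounds used in Lemma A.4. Uniform convergence gives consistency of $\tilde\vartheta$, and Taylor expansion gives (A.4). Since $\|\bar\psi\|\le\|\mathbb P_n\psi_{\vartheta_0}\|$, all conclusions of Lemma A.4 follow as before.

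Differentiating $E_\vartheta\psi_\vartheta=0$ gives (A.5), with $S$ the score for $\vartheta$. The proof of Theorem 1 now applies without change.

For efficiency, only the first two terms of (A.6) are nuisance scores. By (A.7), the orthogonal complement of these scores and the constants is $L^2(P_w)\otimes\mathcal B$. By (F) and the density result for $\mathcal B$, this space is the closure of $\{\langle\psi_{\vartheta_0},\xi\rangle:\xi\in H\}$. $\square$

**Proof of Theorem 4:** We establish the analogues of Lemmas A.2 and A.3. Since $\varphi$ is nonzero on a dense set, it can be cancelled from identities between continuous functions. In particular $\delta\ne0$, because $u>0$.

Suppose $M(\beta)$ has rank at most one. With $\ell$ and $\nu_w$ as in Lemma A.2, let $\nu_w^o$ be $\nu_w$ minus its reflection about zero. Then $2m_\beta(w)$ is $\varphi$ times the Fourier transform of $\nu_w^o$. So the measures $\nu_w^o$ are almost surely multiples of a single measure.

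None of them is zero. If $\ell(w)\neq0$, then $\nu_w^o$ has exactly two atoms, at $\pm\ell(w)$. If $\ell(w)=0$, it is atomless and has mass $p(w)$ on $(-\infty,0)$. Hence $|\ell(w)|$ is almost surely a constant $c$.

Suppose $c>0$, and normalize each $\nu_w^o$ to have mass one at $c$. Comparing atomless parts shows that

$$\mathrm{sign}(\ell)\,\frac p\pi\,\Gamma_\ell,\qquad \Gamma_\ell=\mathrm{Law}(\ell-u)-\mathrm{Law}(u-\ell),$$

does not depend on $w$. The set $(-\infty,-c)$ has nonnegative mass under $\Gamma_c$ and mass one under $\Gamma_{-c}$. So $\ell$ cannot take both signs, and it is constant. Since $p/\pi$ is not constant, $\Gamma_\ell=0$. Then $G$ is symmetric about $\ell$, a contradiction. Thus $c=0$ and $\beta=\beta_0$.

Now suppose $Dh=0$, and put $\ell=x'h$. Here $\dot m=-it\,\ell\,p\,\varphi\,(\omega+\mathrm{Re}\chi)$. By (A.1), for each pair $w_1,w_2$ there is a real $\kappa$ with

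$$t(\ell_1\omega_1-\ell_2\omega_2)+t(\ell_1-\ell_2)\,\mathrm{Re}\chi(t)=\kappa\,\mathrm{Im}\chi(t).$$

Averaging as in Lemma A.3 gives $\ell=c_0p/\pi$ for a constant $c_0$. If $c_0\neq0$, the odds are linear in $x$. A pair with $\ell_1\ne\ell_2$ then gives $t\,\mathrm{Re}\chi=\kappa_1\mathrm{Im}\chi$, where $\kappa_1\neq0$ because $\mathrm{Re}\chi>0$ near zero.

It follows that $(it-\kappa_1)\chi(t)$ is real. This function is the Fourier transform of the real tempered distribution $\partial G-\kappa_1G$, where $\partial G$ is the generalized derivative of the measure $G$. That distribution is therefore even. Being supported on $[0,\infty)$, it is supported at zero, so its transform is an even polynomial. The transform is $O(|t|)$, so it equals the constant $-\kappa_1$. Hence $\chi(t)=1/(1-it/\kappa_1)$ and $G$ is exponential, contrary to Assumption 4(b). Thus $c_0=0$ and $h=0$.

The proof of Lemma A.4 uses only (3), these two identification facts, and the bounds on $b$ and its derivatives. It therefore applies here. Substituting (A.3) in (4), with $\hat R$ the identity, gives

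$$\sqrt n(\hat\beta-\beta_0)=(D^*D)^{-1}D^*\sqrt n\,\mathbb P_n\psi+o_p(1).$$

The central limit theorem gives the limit law, and Lemma A.4 gives consistency of the variance estimator. $\square$
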